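# Dynamic Spectral Sparsification in Constant Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning over a changing graph is inexpensive if a spectral sparsifier of the graph is kept up to date. Fully dynamic algorithms do this in polylogarithmic time per update. Fault-tolerant (*FT*) sparsifiers lower the cost to a constant, but only while the graph stays within a bounded number of faults of a graph known in advance. We show that this assumption is unnecessary. Under arbitrary insertions and deletions by an oblivious adversary, a $(1\pm\epsilon)$-spectral sparsifier with $n\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ edges can be maintained explicitly in $O(1)$ expected amortized time per update. The constant depends on neither $n$ nor $\epsilon$. The algorithm distributes edges among clusters whose small sets keep expanding under faults, and uses sketches of electrical flows to find the edges that deletions have made important.

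## 1. Introduction

Many estimators over a weighted graph $G$ with $n$ vertices penalize variation along edges. In Laplacian-regularized estimation, one observes $y\in\mathbb R^n$ and solves

$$\min_{\beta\in\mathbb R^n}\ \|y-\beta\|^2+\lambda\,\beta^TL_G\beta, \tag{1}$$

where $L_G$ is the Laplacian. Graph semi-supervised learning (*SSL*) has a similar form (Zhu et al., 2003). Replacing $G$ by a spectral sparsifier $H$ makes the solving time nearly linear in $n$, with a controlled loss of accuracy (Sadhanala et al., 2016; Calandriello et al., 2018).

When $G$ changes, there is a second cost, that of maintaining $H$. Abraham et al. (2016) achieved $\mathrm{poly}(\epsilon^{-1}\log n)$ time per update. Zhu et al. (2019) set the goal of constant time and introduced *FT* sparsifiers for this purpose. They sparsify a host graph once and then apply each update directly to the sparsifier. This requires every future graph to differ from the host by at most $f$ faults. No fixed sparse subgraph can serve all update sequences, since any single edge may be the last one left.

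The difficulty is that a constant-time algorithm can inspect a typical edge only $O(1)$ times. Deletions elsewhere can nevertheless raise the effective resistance of that edge until every sparsifier must contain it. The edge need not lie in any small cut, and it must be found immediately.

**Our Contribution.** We prove that near-linear-size spectral sparsifiers, and hence cut sparsifiers, can be maintained in constant time per update, with no host graph and no bound on how far the graph drifts (Theorem 1). To our knowledge, all earlier algorithms for unrestricted updates take polylogarithmic time or more. Our bound is expected and amortized, and it assumes an oblivious adversary. The exponents in the size bound are large, and we make no claim of practical efficiency.

## 2. Background

**Graph Sparsification.** A re-weighted subgraph $H$ is a $(1\pm\epsilon)$-*spectral sparsifier* of $G$ if $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$ (Spielman & Teng, 2011). Sampling by effective resistances yields one (Spielman & Srivastava, 2011).

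**Dynamic Graph Sparsification.** Work after Abraham et al. (2016) has concentrated on adaptive adversaries (Bernstein et al., 2022; Goranci et al., 2026). Polylogarithmic amortized time against them was recently obtained in arXiv:2612.15095. A constant-time update routine appears in arXiv:2612.24247, under an assumption on how leverage scores change.

The closest result in spirit is that of Aamand et al. (2023), who solve decremental connectivity in $O(m+n\,\mathrm{polylog}\,n)$ total time. They run expensive data structures on a sample and recover the edges of small cuts by sketching. We follow this division of labor. Finding high-resistance edges as heavy hitters of electrical flows is due to Kapralov et al. (2014), and restricting to flows toward nearby centers is due to Kapralov et al. (2020).

**Fault-Tolerant Subgraphs.** An *FT* sparsifier $H$ satisfies $L_{H-F}\approx L_{G-F}$ for every small fault set $F$ (Zhu et al., 2019). We use a different kind of tolerance: a bound on the density of small sets, which survives any number of faults. Our decomposition into such clusters follows the trace argument of Arora et al. (2010), but must run in constant time per edge.

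**Notation and Definition.** Input graphs are simple and undirected, with weights in $[1,n^{O(1)}]$. We use a word RAM with $\Theta(\log n)$-bit words and access to random words. The update sequence is fixed in advance, unknown to the algorithm, and has length $n^{O(1)}$. *W.h.p.* means with probability $1-n^{-c}$ for any desired constant $c$.

Put $\Gamma=\lceil\epsilon^{-1}\log n\rceil$. The notation $\tilde O$ hides a power of $\Gamma$ with an absolute exponent. Edges are oriented arbitrarily, and $\nabla_ex=x(u)-x(v)$ for $e=(u,v)$. For vertex weights $D$, we write $D(A)=\sum_{v\in A}D(v)$.

## 3. Dynamic Spectral Sparsifiers

We first define the decremental structure on which the algorithm rests.

**Definition 1.** *A **$\rho$-filter** receives an unweighted graph with $m$ edges, followed by edge deletions. At any time it may irrevocably **mark** an edge or **release** an edge. An edge is **present** if it is neither deleted nor released. We require:*

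1. *After initialization and after every deletion, each present unmarked edge has effective resistance at most $\rho$ in the graph of present edges.*
2. *At most $\rho m$ edges are ever marked.*
3. *At least $c_0m$ edges are never released, where $c_0>0$ is an absolute constant.*

### 3.1. Proposed Algorithms

Our main result is the following.

**Theorem 1.** *Let $\epsilon\in(0,1)$, and let $G$ be an initially empty $n$-vertex graph undergoing edge insertions and deletions. One can explicitly maintain a re-weighted subgraph $H$ of expected size $n\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ that w.h.p. is a $(1\pm\epsilon)$-spectral sparsifier of $G$ after every update. The first $t$ updates take $O(t)$ expected time, with a constant independent of $n$ and $\epsilon$.*

Deleting a vertex also takes constant amortized time, because its edges can be charged to their insertions. We derive Theorem 1 from the next statement, which is proved in Section 4.

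**Theorem 2.** *For every constant $a\ge1$ there is a constant $C$ such that the following holds with $\rho=\Gamma^{-a}$ and $K=\Gamma^C$. On an $n$-vertex graph with $m=nK$ edges and any fixed deletion order, Algorithm 1 takes $O(m)$ expected total time and is a $\rho$-filter w.h.p.*

The idea is as follows. Inside a cluster, removing low-degree vertices keeps all small sets expanding. Large resistances then arise only between a few huge parts. We can afford to recompute the electrical network on these parts by brute force. Its potentials tell each vertex which small fraction of its edges to inspect.

**Algorithm 1** *Filter*
```
Split vertices so that all degrees are at most K; sample a backbone;
Compute FT clusters from the backbone alone;
Send each edge to its cluster, or release it if it has none;
for each cluster, initially and after each deletion do
  Evict vertices with few backbone edges, releasing their edges;
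  Split parts along very sparse cuts;
  Mark the edges in the buckets flagged by the sketches;
end for
```

**Algorithm 2** *DynamicSS*
```
Put each inserted or released edge in the buffer of its
  weight class [2^i, 2^(i+1));
When a buffer has nK edges, move them to a new Filter, and toss
  for each a fresh coin with heads probability p0;
Apply each deletion to the buffer or filter holding the edge;
G' <- present marked edges, plus present unmarked edges that
  tossed heads, the latter with weights scaled by 1/p0;
H <- the buffers, plus a dynamic sparsifier of G';
```

We use two known results.

**Theorem 3.** *(Abraham et al., 2016) For polynomially bounded weights and an oblivious adversary, a subgraph of expected size $\tilde O(n)$ that is w.h.p. a $(1\pm\epsilon)$-spectral sparsifier can be maintained in $\tilde O(1)$ expected amortized time per insertion or deletion.*

**Theorem 4.** *(Spielman & Srivastava, 2011; Tropp, 2012) Fix a set of edges for each of which weight times effective resistance is at most $c\epsilon^2p_0/\log n$, where $c$ is a small constant. Keep each independently with probability $p_0$, scaled by $1/p_0$, and leave all other edges unchanged. The result is a $(1\pm\epsilon)$-spectral sparsifier w.h.p.*

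*Proof of Theorem 1.* Apply Theorem 3 to $G'$ with error $\epsilon/3$, and let $\Gamma^{a_0}$ bound its update time. Set $p_0=\Gamma^{-a_0}$ and $\rho=p_0\Gamma^{-3}$. If $K>n$, no filter is ever created. We may therefore assume that $K\le n$ and that $n$ is large. The structure of Theorem 3 is initialized together with the first filter, and edges are located by hashing.

Weights within a filter differ by a factor of at most two. So every unmarked edge in a filter has weight times resistance at most $2\rho$ in $G$. The filters never see the coins, and Theorem 4 shows that the buffers together with $G'$ form a $(1\pm\epsilon/3)$-sparsifier of $G$. The updates to $G'$ are independent of the randomness in Theorem 3. Hence $H$ is a $(1\pm\epsilon)$-sparsifier, of expected size $O(nK\log n)+\tilde O(n)$.

Conditioned on the history before its creation, a filter faces a fixed deletion order. It takes $O(m)$ expected time and causes $O((\rho+p_0)m)$ expected updates to $G'$, which also cost $O(m)$. In expectation, $\Omega(m)$ of its edges are never released. Each inserted edge is never released by at most one filter that receives it. Thus $t$ updates create $O(t/m)$ filters in expectation, and the total expected time is $O(t)$. □

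### 3.2. Parameters

Fix a sufficiently small absolute constant $\gamma>0$, and put $\xi=21\gamma$. Lemma 2 will supply an absolute constant $c_1>0$ and a number $r=(\log n)^{O(1)}$. Write $x\gg y$ if $x/y$ is at least a sufficiently large fixed power of $\Gamma$. We choose, in this order and all of size $\mathrm{poly}(\Gamma)$,

$$\frac1p\gg\frac r\rho,\qquad \omega=\frac{100r}{c_1p},\qquad \frac1\Lambda\gg\frac\omega\rho,\qquad s\gg\frac{r}{\rho p\Lambda^2}.$$

Finally, choose $K=\Gamma^C$ so large that $d=K/\omega$ satisfies $(d/8)^\gamma\gg s$. For $N\ge d/8$, a factor $N^\gamma$ then dominates each parameter chosen before $K$.

## 4. FT Clusters

Split each vertex into copies of degree at most $K$. This leaves at most $3n$ vertices and can only increase resistances, so it suffices to filter the split graph.

**Definition 2.** *An **FT cluster** is a graph of maximum degree at most $K$ on a set $X$ of $N\ge d/8$ vertices, with a distinguished set of **backbone** edges and weights $D(v)\in[d,K]$. The backbone degree of $v$ is at most $D(v)$, and every $A\subseteq X$ with $|A|\le\sigma:=N^{1-\xi}$ spans at most $D(A)/32$ backbone edges.*

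### 4.1. Constructing the Clusters

We combine the trace argument with precision sampling (Andoni et al., 2011) and the following sketch.

**Theorem 5.** *(Charikar et al., 2002; Larsen et al., 2016) There is a random linear sketch from which, for any fixed $z\in\mathbb R^{O(n)}$, one recovers w.h.p. a sparse $\hat z$ with $\|\hat z-z\|_\infty\le\delta\|z\|_2$. Its length, time per coordinate update and decoding time are $\mathrm{poly}(\delta^{-1}\log n)$.*

**Lemma 1.** *There is a constant $\theta\in(0,0.9)$ with the following property. Given a graph with $\mu\ge d$ edges and degrees $D(v)\ge1$, in $\tilde O(\mu)$ time we can w.h.p. find either*

*(a) a partition whose classes span at most $\mu^{1-\gamma/2}$ edges each and at least $\theta\mu$ edges in total, or*

*(b) a set $U$ spanning at least $0.9\mu$ edges, such that every $A\subseteq U$ with $D(A)\le\mu^{1-10\gamma}$ spans at most $D(A)/32$ edges.*

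*Proof.* We remove classes in rounds from a set $U$, initially all vertices, keeping $D$ fixed. Let $M$ be the matrix on $U$ with entry $(D(u)D(v))^{-1/2}$ on each edge. Put $k=\lceil\gamma\log_2\mu\rceil$ and

$$F=M^k+M^{k+1},\qquad h(v,w)=\frac{F(v,w)}{\sqrt{D(v)D(w)}},\qquad g(v)=\sum_wD(w)h(v,w)^2.$$

Our potential is $\Phi=\|F\|_F^2=\sum_vD(v)g(v)$. The function $h$ is symmetric, $g\le4$, and

$$\textstyle\sum_wD(w)h(v,w)\le2, \tag{2}$$

because the sum adds two survival probabilities of a random walk in $U$.

A linear sketch of every row of $F$ can be computed with $k+1$ multiplications by $M$. Using random projections, compute powers of two $\hat g(v)$ within a factor two of $g(v)$, with $\hat g(v)=0$ if $g(v)=0$. Stop if $\hat\Phi:=\sum_vD(v)\hat g(v)\le\mu^\gamma$. Otherwise perform the following round.

*Neighboring rows overlap.* The sequence $t_j=\mathrm{tr}\,M^{2j}$ is log-convex, with $t_0\le2\mu$ and $t_k\ge\Phi/4\ge1$. So $t_{k+1}/t_k\ge(2\mu)^{-1/k}\ge4^{-1/\gamma}$. Since $M$ has nonnegative entries,

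$$\mathrm{tr}(FMF)\ge2t_{k+1}\ge\alpha\Phi,\qquad\alpha=4^{-1/\gamma}/2.$$

For $g(v)>0$, define the distribution $a_v(w)=D(w)h(v,w)^2/g(v)$, and let $o_{uv}=\sum_w\min(a_u(w),a_v(w))$. Summing over the edges inside $U$,

$$\mathrm{tr}(FMF)=2\sum_{uv}\sqrt{g(u)g(v)}\sum_w\sqrt{a_u(w)a_v(w)}.$$

The inner sum is at most $\sqrt{2o_{uv}}$, and $\sum_{uv}\max(g(u),g(v))\le\Phi$. Cauchy–Schwarz gives

$$\sum_{uv}o_{uv}\min(g(u),g(v))\ge\alpha^2\Phi/8. \tag{3}$$

*Labels.* Draw independent standard exponentials $E_w$, and let $z_v(w)=F(v,w)/\sqrt{E_w}$. The expected number of $w$ with $a_v(w)/E_w\ge y$ is at most $1/y$, and w.h.p. the maximum is $\Omega(1/\log n)$. Chernoff bounds over dyadic $y$ give $\|z_v\|_2=O(\log n)\|z_v\|_\infty$ w.h.p. So Theorem 5 estimates every $z_v$ within $\|z_v\|_\infty/10$, in total time $\tilde O(\mu)$.

Label $v$ by the coordinate $w$ with the largest estimate. This also estimates $h(v,w)$ within a factor two. Put $\eta=\alpha^2/32$, and keep the label only if that estimate is at least $\eta\hat g(v)/4$. A label with $h(v,w)\ge\eta g(v)$ is always kept, and every kept label has $h(v,w)\ge\eta\hat g(v)/8$.

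The probability that the square of coordinate $w$ is at least twice every other square, in both $z_u$ and $z_v$, is at least

$$\big(1+2/a_u(w)+2/a_v(w)\big)^{-1}\ge\min(a_u(w),a_v(w))/5.$$

In that event both vertices select $w$. By (2), the coordinates with $h(v,w)<\eta g(v)$ have $a_v$-mass at most $2\eta$. Hence $u$ and $v$ keep the same label with probability at least $(o_{uv}-4\eta)/5$, up to the negligible failure probability of the sketch. Call such an edge monochromatic.

*Removing classes.* By (3), the sum of $\min(\hat g(u),\hat g(v))$ over monochromatic edges has expectation $\Omega(\hat\Phi)$. It never exceeds $\hat\Phi$. So, with constant probability, it is at least $3\theta_1\hat\Phi$ for some constant $\theta_1>0$.

For each power of two $\tau$, let $Y_\tau=\{v:\hat g(v)\ge\tau\}$, and let $e_\tau$ count its monochromatic edges. Then

$$\sum_\tau\frac\tau2e_\tau\ge3\theta_1\hat\Phi,\qquad\sum_\tau\frac\tau2D(Y_\tau)=\hat\Phi.$$

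In the first sum, the terms with $e_\tau<\theta_1D(Y_\tau)$ contribute at most $\theta_1\hat\Phi$, and so do those with $\tau\le\theta_1/\mu$. Thus some $\tau$ satisfies

$$e_\tau\ge\theta_1D(Y_\tau),\qquad\tau D(Y_\tau)=\Omega(\hat\Phi/\log\mu).$$

Repeat the labeling until such a $\tau$ is found. Then remove $Y_\tau$ from $U$ and partition it by labels, making unlabeled vertices singletons.

We have $\tau=\Omega(\mu^{\gamma-1}/\log\mu)$. By (2), each label class has total $D$-weight at most $16/(\eta\tau)\le\mu^{1-\gamma/2}$. Removing vertices only decreases entries of $F$, so $\Phi$ drops by $\Omega(\Phi/\log\mu)$. There are therefore $O(\log^2\mu)$ rounds.

*Output.* If the removed vertices have total weight at least $\mu/20$, make the remaining vertices singletons. This gives (a) with $\theta=\theta_1/20$.

Otherwise, also remove the vertices with $\hat g>100\mu^{\gamma-1}$, whose total weight is at most $\mu/100$. At least $0.9\mu$ edges remain. Suppose a remaining set $A$ spans more than $D(A)/32$ edges, and let $z=D^{1/2}1_A$. By Jensen's inequality and the triangle inequality,

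$$16^{-2k}D(A)\le\|M^kz\|^2\le D(A)^2\max_{v\in A}g(v).$$

Hence $D(A)=\Omega(\mu^{1-9\gamma})>\mu^{1-10\gamma}$, which proves (b). □

Lemma 1 must be iterated $O(\log\log n)$ times, but each edge can spend only constant time on the result. We organize the iterations in a shallow tree whose nodes carry vertex partitions. An edge *descends* from the root by repeatedly moving to the first child whose partition puts its endpoints together. It stops if there is no such child.

**Lemma 2.** *There are an absolute constant $c_1>0$ and $r=(\log n)^{O(1)}$ such that, from any set $J$ of edges of the split graph, we can w.h.p. build in $\tilde O(n+|J|)$ time a tree of at most $r$ partitions with these properties.*

1. *Any edge can descend in $O(1)$ expected time.*
2. *At least $c_1|J|$ edges of $J$ reach a leaf.*
3. *Consider one class of a leaf and the edges reaching it, with those in $J$ as the backbone. After we successively discard some vertices, each with fewer than $d$ backbone edges, the rest is empty or an FT cluster. Its total weight $D(X)$ is at most $20/9$ times the number of backbone edges originally in the class.*

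*Proof.* The root has a single class. We consider each class together with the edges of $J$ inside it that are still available. A *shrinking step* treats every class not yet declared *final* as follows. If it has fewer than $d$ edges, declare it final. Otherwise apply Lemma 1, ignoring isolated vertices. In case (a), refine the class. In case (b), declare $U$ final. Ignored and omitted vertices become singletons. A step keeps at least a $\theta$ fraction of the edges inside classes.

Let $b=\lceil(\log n)^{1/3}\rceil$. To create a child of a node, start from the node's partition and perform $\lfloor\log b/\log(1/\theta)\rfloor$ shrinking steps. The child takes the available edges inside the resulting classes, which are at least a $1/b$ fraction. Repeat with the remaining edges to create $b$ children. Together they take at least half of the node's edges. A class already final at the node passes unchanged, with all its edges, to the first child.

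After $j$ steps, a non-final class has at most $n^{2(1-\gamma/2)^j}$ edges. Each level performs $\Omega(\log\log n)$ steps, so all classes are final at constant depth. This gives property 2 and the bounds on $r$ and on the time.

Give each class a random fingerprint of $\lceil\log_2b\rceil+1$ bits. A vertex's fingerprints for all children of a node occupy at most $\frac12\log_2n$ bits. An exclusive-or and table lookups list, in order, the children where two vertices have equal fingerprints. We check these against the true classes. The expected number of false matches is $O(1)$, which proves property 1.

For property 3, discard classes with fewer than $d$ edges entirely. In a class from case (b), discard the vertices with $D(v)<d$. If the number $N$ of remaining vertices is below $d/8$, discard those too. Otherwise $Nd/2\le\mu$ and $d\le8N$, so

$$KN^{1-21\gamma}\le dN^{1-20\gamma}/4\le\mu^{1-10\gamma}.$$

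Lemma 1(b) now gives Definition 2. Finally, $D(X)\le2\mu$, while the class had at least $0.9\mu$ backbone edges. □

### 4.2. Maintaining the Parts

Fix an FT cluster undergoing deletions. We maintain a partition of its vertices into *parts*, initially a single part. A vertex $v$ is *evicted* whenever it has fewer than $D(v)/8$ present backbone edges inside its part. It then leaves the part, and all its present edges in the cluster are released. An edge between two parts is *crossing*, and remains present.

We use three known tools.

- A spanning forest with Euler tours can be maintained in polylogarithmic amortized time per update (Holm et al., 2001). We store the tours in balanced trees, which support selection by rank.
- The collision probability of a distribution on at most $N$ points can be estimated within a factor $1\pm0.1$ w.h.p. from $O(\sqrt N\log n)$ samples (Goldreich & Ron, 2000).
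- A multigraph with $\mu$ edges can w.h.p. be partitioned in $\tilde O(\mu/\phi)$ time into pieces of conductance at least $\phi$, with $\tilde O(\phi\mu)$ edges between pieces. Volumes are measured by the original degrees (Saranurak & Wang, 2019).

**Lemma 3.** *W.h.p. the parts can be maintained so that:*

1. *Apart from evictions, they change only by at most $N^{3\xi}$ two-way splits, and at most $KN^{0.999}$ edges are ever crossing.*
2. *After each update, every subset $A$ of a part $P$ with $|A|\le\sigma$ has at least $D(A)/16$ backbone edges to $P\setminus A$.*
3. *After each update, every $A\subseteq P$ with $|A|\le|P|/2$ has at least $K|A|/(100N^{0.1})$ present edges to $P\setminus A$.*

*The total time is $O(1)$ per edge, $\tilde O(1)$ per vertex and backbone edge, and $O(KN^{0.999})$ in addition.*

*Proof.* Complete all evictions before taking any other step. Property 2 then follows from $D(A)/8-2D(A)/32=D(A)/16$. In particular, every component of the backbone within a part has more than $\sigma$ vertices.

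Let $\phi(A)$ be the number of present edges from $A$ to $P\setminus A$, divided by $K|A|$. Sets of size at most $\sigma$ have $\phi(A)\ge1/(16\omega)\ge N^{-\xi}$, so they satisfy property 3.

*Testing a part.* Consider the walk in $P$ that follows each incident present edge with probability $1/(2K)$ and otherwise stays put. Let $\nu_v$ be its distribution after $t=\lfloor N^{0.1}\rfloor$ steps from $v$. For $O(N^\xi\log n)$ random starts, estimate $|P|\,\|\nu_v\|^2$. Reject $P$ if some estimate exceeds $1.5$.

Suppose $\sigma<|A|\le|P|/2$ and $\phi(A)\le1/(50t)$. A walk from a uniform vertex of $A$ leaves $A$ with probability at most $1/100$. So at least half of the $v\in A$ have $|P|\,\|\nu_v\|^2\ge2(0.98)^2$, and $P$ is rejected w.h.p.

Conversely, rejection implies w.h.p. that the walk has spectral gap $O(\log N/t)$. By Cheeger's inequality, some $A$ with $|A|\le|P|/2$ then has $\phi(A)\le N^{-0.04}$. Necessarily $|A|>\sigma$.

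*Splitting a rejected part.* Maintain a spanning forest of the backbone inside the parts, with one designated occurrence of each vertex in its Euler tour. Concatenating the at most $N^\xi$ tours in $P$ orders its vertices. The set $A$ above has at most $KN^{0.96}$ boundary edges, so membership in $A$ changes at most $3KN^{0.96}$ times along this order.

Divide the order into blocks of length $\lceil N^{0.02}/K\rceil$. There are $O(KN^{0.98})$ blocks. If the length is one, $A$ is a union of blocks. Otherwise, the blocks that $A$ divides contain at most $6N^{0.98}$ vertices. In both cases, some union of blocks $A^*$ has $O(KN^{0.98})$ boundary edges and at least $\sigma/2$ vertices on each side.

Contract the blocks and drop loops. By property 2, a union of blocks with $j$ vertices has volume between $dj/16$ and $Kj$. Sample the edges of this multigraph at rate $N^{-0.015}$. This takes $\tilde O(KN^{0.985})$ time, by sampling the cluster's edge array and using rank queries.

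We count each sampled edge with weight $N^{0.015}$. A Chernoff bound over all unions of blocks shows that every cut and volume is preserved within a factor two, up to an additive $O(KN^{0.995})$. In the sample, $A^*$ therefore has boundary $O(KN^{0.995})$, and both of its sides have volume at least $KN^{1-2\xi}$.

Decompose the sample with $\phi=N^{-0.002}$. Each piece has volume $O(KN^{0.997})$ on one side of $A^*$, so it misses at least $KN^{1-2\xi}/2$ of the total volume. We can thus group the pieces greedily into two sides, each of volume at least $KN^{1-2\xi}/4$. In the actual graph, each side has at least $N^{1-3\xi}$ vertices, and the cut has $\tilde O(KN^{0.998})$ edges. Split $P$ along this cut.

The sets created by splits form a binary tree whose leaves are disjoint, so there are at most $N^{3\xi}$ splits. This proves property 1. Finding each cut takes $\tilde O(KN^{0.987})$ time. To perform it, we list the smaller side and inspect only its backbone edges. A vertex is on the smaller side $O(\log n)$ times.

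*Scheduling.* Test all parts initially, after every split, and whenever $K\sigma/(100t)$ edges have been deleted or released since the previous test. Continue splitting until all parts pass. Between tests, a set with more than $\sigma$ vertices loses fewer than $K|A|/(100t)$ boundary edges. This proves property 3. There are $N^{0.1+O(\xi)}$ rounds of tests, each costing $N^{0.6+O(\xi)}$. □

Now sample a set $S$ of the cluster's edges at rate $p$, independently of everything above, and mark them. The *network* has one node per part and one unit-conductance edge per present crossing edge of $S$. Let $R(u,v)$ be the effective resistance in the network between the parts of $u$ and $v$. It is zero within a part, and may be infinite.

**Lemma 4.** *After each update, a present edge $uv$ with $R(u,v)\le\Lambda$ has effective resistance at most $\rho$ in the cluster.*

*Proof.* Take $x$ with $\sum_e(\nabla_ex)^2\le1$ over present edges. On a part $P$, let $I_P$ be the interval between the $\lfloor\sigma/2\rfloor$-th smallest and the $\lfloor\sigma/2\rfloor$-th largest values of $x$. Let $y(w)$ be the distance from $x(w)$ to the interval of its part.

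Apply the Dirichlet form of Cheeger's inequality to the excess of $x$ above and below each interval. By Lemma 3(2), this gives $\sum_wD(w)y(w)^2\le512$. By Lemma 3(3) and Cheeger's inequality, the Laplacian of $P$ has second eigenvalue $\Omega(KN^{-0.2})$. Hence $|I_P|^2=O(N^{0.2}/\sigma)$.

Let $f$ be the unit electrical flow from $u$ to $v$ in the network, so $\|f\|^2\le\Lambda$. Viewing $f$ on the original edges, we can write

$$x(u)-x(v)=\sum_ef_e\nabla_ex+\langle b,x\rangle,$$

where $b$ is the unmet demand. On each part, $b$ sums to zero. Since $f$ is acyclic, $b$ also has $\ell_1$-norm at most two on each part. Moreover, $\|b\|_2\le\sqrt2+\sqrt{2K\Lambda}$. Therefore

$$|x(u)-x(v)|\le\sqrt\Lambda+\|b\|_2\|y\|_2+2\sum_P|I_P|.$$

The square of the right side is $O(\omega\Lambda+1/d+N^{-1/2})\le\rho$. □

### 4.3. Finding the Edges of High Resistance

It remains to mark each edge before its $R$-value exceeds $\Lambda$ at the end of an update. In this subsection, an evicted vertex formally stays in its part, and follows the larger side of later splits.

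We divide each change of the network into *steps*. To remove an edge, we repeatedly halve its conductance until it is at most $1/N$, and then delete it. To split a part, we first join the two sides by a virtual edge of resistance $\Lambda$, and then remove that edge in the same way.

Resistances never decrease, and a pair with $R\le\Lambda$ before a step has $R\le2\Lambda$ after it. Indeed, halving a conductance at most doubles resistances, and a split adds at most $\Lambda$. The final deletion of a non-bridge at most doubles resistances, because the edge has an alternative path of at most $N$ unit edges. A bridge of such low conductance carries no flow for the pair.

For the analysis, we include steps for every removed edge, even when they leave the network unchanged. The schedule of parts and conductances is then independent of $S$.

If $R(v,a)$ is finite, let $x^{va}$ be the potential of the unit electrical flow from $v$ to $a$, viewed as a function constant on parts. The following lemma bounds its energy on edges outside the network. An edge currently being removed does not count as present.

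**Lemma 5.** *W.h.p., at every step and for all $v,a$ with $R(v,a)\le1$,*

$$\sum_{e\notin S\text{ present},\ R(e)\le2\Lambda}(\nabla_ex^{va})^2=O(p^{-1}\log n).$$

*Proof.* Fix the step and the pair. Call $|\nabla_ex^{va}|$ the *drop* of $e$. The drops in the sum are at most one, and those at most $1/n$ contribute $O(1)$. Fix a dyadic range $(h,2h]$ of the remaining drops. Put $q=\Theta(\log n)$ and $j=\lceil8/(ph^2)\rceil\ge q$. Call $S$ bad if $R(v,a)\le1$ and at least $j$ edges of the sum have drops in this range.

Add any $q$ such edges to a bad $S$, obtaining $S^+$. By the Woodbury identity, their vector of signed drops is multiplied by $(I+Q)^{-1}$, where $Q$ is their Gram matrix under the pseudoinverse of the network Laplacian. Its entries have absolute value at most $2\Lambda\le1/(8q)$. So each drop changes by at most $2h/7$ and stays above $h/2$.

The potential for $S^+$ has energy at most one. Hence at most $4/h^2$ unit edges of $S^+$ have drop above $h/2$, and the added edges are among them. Also, $\Pr[S^+]\ge p^q\Pr[S]$. Counting the pairs $(S,S^+)$ in two ways gives

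$$\Pr[\text{bad}]\binom jqp^q\le\binom{\lfloor4/h^2\rfloor}q.$$

Thus $\Pr[\text{bad}]\le2^{-q}$. If $S$ is not bad, the range contributes $O(1/p)$. A union bound completes the proof. □

**Lemma 6.** *W.h.p. we can ensure that after each update every present edge with $R>\Lambda$ is marked. We mark $\tilde O(NK/(p\Lambda^2s))$ edges outside $S$. The total time is $O(1)$ per edge, $\tilde O(1)$ per marked edge, $\tilde O(s)$ per vertex, and $\tilde O(NK/(p\Lambda^2s))+O(KN^{0.9995})$ in addition.*

*Proof.* *Sketches.* Give each edge a random bucket in $\{1,\dots,s\}$ and a random vector $g_e\in\{\pm1\}^q$, where $q=\Theta(\log n)$. W.h.p. each vertex has $O(K/s)$ edges in each bucket.

At a given step, let $Z$ consist of the present edges outside $S$ that had $R\le\Lambda$ before the step. For each vertex and bucket, store the sum of $g_e$ over its incident edges of $Z$ in that bucket, signed by orientation. Also store the totals over each part. For any $x$ constant on parts, these totals determine

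$$Y_i(x)=\sum_{e\in Z\text{ in bucket }i}(\nabla_ex)\,g_e.$$

*Centers.* Choose a random order of the vertices. For $0\le j\le j_{\max}=\Theta(\log n)$, let $a_j(v)$ be the first vertex in the ball $\{a:R(v,a)\le2\Lambda j\}$. We have $2\Lambda j_{\max}\le1$.

Along a nested sequence of sets that is independent of the order, the first vertex changes $O(\log n)$ times w.h.p., as in Cohen (1997). This applies both as $j$ varies and as time passes.

For each part and each $j$, track the center $a=a_j(v)$ and the integer $\lfloor32R(v,a)/\Lambda\rfloor$, where $v$ is any vertex of the part. Both sides of a split inherit these values. Initially, and whenever one of the two values changes, the part runs a *probe*. It flags the buckets $i$ with $\|Y_i(x^{va})\|_\infty>\Lambda/4$, and marks all present edges in those buckets at its own vertices. Each vertex takes part in $O(\log^3n)$ probes.

The sets $Z$ and the potentials are defined independently of the vectors $g_e$. If $e\in Z$ has drop above $\Lambda/4$, then each coordinate of its bucket's sum exceeds $\Lambda/4$ in absolute value with probability at least $1/2$, independently. So the bucket is flagged w.h.p.

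Conversely, Hoeffding's inequality shows that w.h.p. every flagged bucket has energy $\Omega(\Lambda^2/\log n)$. By Lemma 5, a probe flags $\tilde O(1/(p\Lambda^2))$ buckets. This bounds the number of marks and the time spent scanning buckets.

*No edge is missed.* Consider the step at which a present edge $e=uv\notin S$ first has $R(u,v)>\Lambda$. Then $e\in Z$ and $R(u,v)\le2\Lambda$. If the constant in $j_{\max}$ is large enough, some $j$ has $a_j(u)=a_{j+2}(u)=:a$. Resistance satisfies the triangle inequality, so the ball of index $j+1$ at $v$ lies between these two balls at $u$. Hence $a_{j+1}(v)=a$. Since

$$\nabla_ex^{ua}-\nabla_ex^{va}=R(u,v)>\Lambda,$$

one of the two potentials, say $x=x^{va}$, has drop above $\Lambda/2$ on $e$.

Let $x'$ be the potential of the latest probe at $v$ for the corresponding index, possibly run at this step. Its center was also $a$. Let $R'$ be the value of $R(v,a)$ at that time, so $R(v,a)-R'<\Lambda/32$.

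Write $\mathcal E$ for the current energy form of the network. The function $x'$ is constant on the current parts, and $\mathcal E(x')\le R'$. Also, $\mathcal E(x,x')=x'(v)-x'(a)=R'$. Therefore

$$\mathcal E(x-x')\le R(v,a)-R',\qquad|\nabla_e(x-x')|\le\sqrt{2\Lambda\cdot\Lambda/32}=\Lambda/4.$$

At that probe, $e$ belonged to $Z$ and had drop above $\Lambda/4$, so it was marked. Thus every edge that leaves $Z$ because of its resistance is already marked. By induction, we can keep the stored sums exact.

*Time.* A vector $g_e$ occupies $O(1)$ words, and negating it complements its bits. Each vertex sum therefore needs only the number of vectors added and a count of ones in each bit position. Store these counts in carry-save form, with at most two words of each binary significance. When a third arrives, a bitwise full adder replaces the three by one word and a carry word. Each such operation reduces the number of stored words. Adding or removing an edge thus takes $O(1)$ amortized time.

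Removing an edge inside a part leaves the part totals unchanged. At a split, we recompute the totals of the smaller side from its non-evicted vertices and subtract. We also scan that side's marked edges, so that marked crossing edges stay listed by their pair of parts. These lists give the edges to remove from $Z$ when a pair's resistance exceeds $\Lambda$.

By Lemma 3(1), only $\tilde O(KN^{0.999})$ steps change the network or the part totals, and we skip the others. Each takes $N^{O(\xi)}$ time by exact rational linear algebra on at most $N^{3\xi}+1$ nodes. For small enough $\gamma$, the total is $O(KN^{0.9995})$. □

### 4.4. Proof of Theorem 2

Sample the backbone $J$ at rate $p$ and apply Lemma 2. Let every edge descend, and release those that do not end in an FT cluster. Run Lemmas 3 and 6 in every cluster. Lemmas 4 and 6 give the first requirement of Definition 1.

The clusters are edge-disjoint, and their sizes sum to at most $3nr$. W.h.p., $pm/2\le|J|\le2pm$, and the number of marked edges is

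$$O(pm)+\tilde O\big(rm/(p\Lambda^2s)\big)\ll\rho m.$$

This gives the second requirement. By Section 3.2, every time bound in Lemmas 2, 3 and 6 sums to $O(m)$. If a high-probability event fails and a bound on time or marks is exceeded, the filter releases all its edges. The expected time is therefore $O(m)$.

For the third requirement, let $b\ge c_1pm/2$ be the number of backbone edges reaching leaves. We count those that are released.

- Evictions release at most $\sum D(X)/8\le b/3$ non-crossing backbone edges, where the sum is over clusters.
- Each discarded vertex releases fewer than $d$ backbone edges.
- Each cluster has at most $KN^{0.999}\le dN$ crossing edges.

The last two contributions total at most $3nrd=0.03c_1pm$. So at least $c_1pm/4$ backbone edges are never released.

We transfer this count to all edges. For the fixed deletion order, the set of edges never released is determined by the tree of partitions and by when each vertex is discarded or evicted at each leaf. There are $n^{O(nr)}$ possible descriptions. A fixed set of at most $c_1m/8$ edges contains at least $c_1pm/4$ backbone edges with probability at most $e^{-c_1pm/24}$. Since $pK\gg r$, a union bound shows that w.h.p. more than $c_1m/8$ edges are never released. We take $c_0=c_1/8$. □

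## 5. Stability Bounds for Subsequent Tasks

The usual static guarantees hold at every time point. Let $Q=I$ for problem (1). For graph *SSL*, let $Q$ be the diagonal indicator of the labeled vertices, and assume that every component contains one. Put $A=Q+\lambda L_G$ and $\tilde A=Q+\lambda L_H$. The exact and sparsified estimators are $\hat\beta=A^{-1}Qy$ and $\tilde\beta=\tilde A^{-1}Qy$.

Their difference $\delta=\tilde\beta-\hat\beta$ satisfies $\tilde A\delta=\lambda(L_G-L_H)\hat\beta$. Multiplying by $\delta^T$ and using the spectral bounds gives

$$\delta^TA\delta\le\Big(\frac{\epsilon}{1-\epsilon}\Big)^2\lambda\,\hat\beta^TL_G\hat\beta.$$

For problem (1), this also bounds $\|\tilde\beta-\hat\beta\|^2$. With a near-linear-time solver (Spielman & Teng, 2004), a learner can therefore spend $O(1)$ amortized time per update and refit the model at any moment in $\tilde O(n)$ expected time.

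## 6. Conclusion and Future Work

Spectral sparsifiers of near-linear size can be maintained under unrestricted updates in constant expected amortized time. It remains open whether constant time is possible in the worst case or against an adaptive adversary. It would also be interesting to reduce the size to $n\epsilon^{-2}\,\mathrm{polylog}\,n$, and to find a construction simple enough to implement.
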